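# Value-Oracle Thresholds for Φ-Regret in Online Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner with monotone submodular rewards, choosing at most $k$ of $n$ items per round, can compete with fixed sets and with permutations and conditional trades of its own plays, at a common approximation factor below $1-1/e$. Classical hardness results concern only the fixed sets. We ask how far the factor against transformations can be raised if the learner keeps some positive constant factor against fixed sets, makes polynomially many value queries, and has regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$. For permutations, the supremum is exactly $\alpha^*=\min_{0\le p\le1}(2-p)^{-p}\approx0.815$. Above it, the static factor collapses to $n^{-\Omega(1)}$. At $\alpha^*-\varepsilon$, the best static factor is $\exp(-\Theta(\varepsilon^{-1/2}))$ as $\varepsilon\to0$. For monotone size-preserving transformations of any fixed degree, the supremum is at least $e^{-1/e}\approx0.692$, and it tends to this value as the degree grows.

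## 1 Introduction

In online submodular maximization, a learner chooses a set $S_t\subseteq[n]$ with $|S_t|\le k$ and then receives a monotone submodular reward $f_t(S_t)$. For a class $\Phi$ of transformations of sets, its $(\alpha,\Phi)$-regret is

$$\mathcal R^\Phi_\alpha=\alpha\max_{\phi\in\Phi}\sum_{t=1}^Tf_t(\phi(S_t))-\sum_{t=1}^Tf_t(S_t).$$

Anonymous (2027) makes this quantity sublinear in polynomial time for an affine class $\Phi_1$ and a quadratic class $\Phi_2$, with $\alpha=(1-e^{-k}k^k/k!)(1-1/e)$. These classes contain two kinds of comparators:

i) *constant maps*, which give static regret; and

ii) *size-preserving maps*, such as permutations and conditional trades.

The factor against the first kind cannot exceed $1-1/e$ for an efficient learner (Nemhauser & Wolsey, 1978; Feige, 1998). The second kind is the new content of Φ-regret, and by itself it has no barrier: playing the empty set gives zero regret at factor one. The question is what a learner can guarantee against (ii) while earning a constant fraction $\sigma$ of the benchmark in (i).

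We study learners with polynomially many value queries and regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$, and prove the following.

| Size-preserving comparators | Required static factor | Supremum of the factor $\alpha$ |
|---|---|---|
| Permutations | $1-1/e$ | at most $1-1/e$ |
| Permutations | some constant $\sigma>0$ | exactly $\alpha^*\approx0.815$ |
| Monotone, of fixed degree $\ell\ge2$ | some constant $\sigma>0$ | in $[e^{-1/e},\alpha^*]$, tending to $e^{-1/e}$ as $\ell\to\infty$ |

Thus the factor against the new comparators can be raised past $1-1/e$ in both classes, but only by giving up part of the static guarantee. For permutations we also determine the rate at which that guarantee vanishes near the threshold. Anonymous (2027) asks about degrees above two. Our results show that large fixed degrees have a strictly lower threshold than degree one.

## 2 Related Work and Techniques

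**Φ-Regret in Convex Games.** Reductions from Φ-regret to static regret go back to Blum & Mansour (2007) and Gordon et al. (2008). Low-degree deviations were treated by B. Zhang et al. (2024; 2025). The lower bounds of Dagan et al. (2024), Peng & Rubinstein (2024) and Anagnostides et al. (2026) concern the rate of regret for linear rewards. Ours concern the approximation factor, and hold even when the reward function never changes. We know of no earlier bounds on the trade-off between the two factors above.

**Submodular Maximization Beyond $1-1/e$.** The closest offline work is Rubinstein & Zhao (2022). They observe that hard instances are tied to one budget, and study budgets drawn from a given distribution. For every such distribution, they bound the efficient approximation ratio by $0.9087$. Our learner chooses its own distribution of sizes, and its comparator must apply a single transformation at all sizes. Better factors are also known when $k$ is a constant fraction of $n$ (Filmus et al., 2025).

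**Techniques.** Our lower bounds hide a valuable subset from the oracle, as in Nemhauser & Wolsey (1978) and Vondrák (2013). This alone does not force permutation regret, because a permutation cannot concentrate a spread-out distribution on a small hidden set. We therefore use a ladder of blocks, each of which fits inside the hidden part of the next, together with functions that are hard at many budgets at once. For higher degrees we use disjoint hard instances with power-law weights, an idea from min-sum set cover (Feige et al., 2004; Bansal et al., 2021), and construct bounded-degree maps that exploit them.

Our first algorithm uses an auxiliary objective in the manner of Filmus & Ward (2014) and Q. Zhang et al. (2022). The second combines online greedy selection (Streeter & Golovin, 2008), averaged iterates in place of fixed points (B. Zhang et al., 2024), and a distance penalty for constraints (Cutkosky & Orabona, 2018).

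## 3 Preliminaries and Background

**Notation.** We write $x_+=\max\{x,0\}$ and identify sets with indicator vectors. Rewards $f_t:2^{[n]}\to[0,1]$ are monotone and submodular, with $f_t(\emptyset)=0$. They may depend on earlier plays. After playing $S_t$, the learner may query $f_t$ on arbitrary sets. We write $\mathbb E_t$ for expectation given the past and $f_t$.

### 3.1 Transformation Classes

Let $\mathcal C$ be the class of constant maps to feasible sets. Let $\Pi_\ell$ consist of the monotone maps $\phi:\{0,1\}^n\to\{0,1\}^n$ with $|\phi(S)|=|S|$ whose coordinates have multilinear degree at most $\ell$. Then $\Pi_1$ is the class of permutations. The class $\Pi_2$ also contains the conditional trades, which replace $i$ by $j$ when $i$ is present and $j$ is absent.

For $\ell\in\{1,2\}$, the integral class of Anonymous (2027) is exactly $\Phi_\ell=\mathcal C\cup\Pi_\ell$. Indeed, its maps are monotone and satisfy $|\phi(S)|=|\phi(\emptyset)|+\rho|S|$, where integrality forces $\rho\in\{0,1\}$. If $\rho=0$, the map is constant. If $\rho=1$, that paper's budget condition forces $\phi(\emptyset)=\emptyset$.

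### 3.2 Achievable Factors

Let $\alpha\in(0,1]$ be a constant and $\sigma=\sigma(n)\in[0,1]$. The pair $(\alpha,\sigma)$ is *achievable at degree $\ell$* if there are a randomized algorithm, a polynomial $P\ge1$ and a constant $\gamma>0$ with the following property. For all $n,k,T$ and all rewards, the algorithm makes at most $P(nT)$ queries, and

$$\mathbb E\,\mathcal R^{\Pi_\ell}_\alpha\le P(n)T^{1-\gamma},\qquad \mathbb E\,\mathcal R^{\mathcal C}_\sigma\le P(n)T^{1-\gamma}.$$

Let $\sigma_\ell(\alpha)$ be the supremum of the achievable constants $\sigma$, and let $\alpha_\ell=\sup\{\alpha:\sigma_\ell(\alpha)>0\}$.

Our lower bounds always use $T=\lceil(nP(n))^{1/\gamma}\rceil$. At this horizon, both expected regrets are at most $T/n$, and only $\mathrm{poly}(n)$ sets are queried or played.

Let $p^*\approx0.5453$ maximize $p\ln(2-p)$ on $[0,1]$, and put $C^*=(2-p^*)^{p^*}=1/\alpha^*\approx1.2268$. The first-order condition is

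$$\ln(2-p^*)=\frac{p^*}{2-p^*}.\tag{1}$$

### 3.3 Online Learning Tools

We use three standard results.

- **Swap regret** (Blum & Mansour, 2007). A polynomial-time algorithm chooses distributions $y_t$ on $[n]$ such that $\sum_t\langle g_t,\psi y_t-y_t\rangle=O(\sqrt{nT\log n})$ for every sequence $g_t\in[0,1]^n$ and every $\psi:[n]\to[n]$. Here $\psi y$ is the image distribution.
- **Online gradient ascent** (Zinkevich, 2003). For $G$-Lipschitz concave rewards on a compact convex set of diameter $D$, its regret is $O(GD\sqrt T)$.
- **Azuma–Hoeffding.** Take $m$ adapted sums of $T$ terms, each term bounded in absolute value by $B$ and having nonpositive conditional mean. The positive part of their maximum has expectation $O(B\sqrt{T\log 2m})$.

## 4 Lower Bounds for Permutations and Composed Trades

### 4.1 From Two-Variable Functions to Regret

A *profile* is a continuous nondecreasing function $g:\mathbb R_+^2\to\mathbb R_+$ with $g(0,0)=0$ and diminishing returns: for each $v\ge0$, the increment $g(z+v)-g(z)$ is nonincreasing in $z$. Equivalently, $g$ is submodular and concave in each coordinate. Its arguments measure hidden and ordinary items. Write

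$$U_g(x)=g(x,0),\qquad V_g(x)=g(0,x).$$

For $\delta,\xi\in(0,1]$, call $g$ *$(\delta,\xi)$-flat* if $g(a,b)=V_g(a+b)$ whenever $a\le\delta b+\xi$.

**Lemma 4.1.** *Let $g$ be a $(\delta,\xi)$-flat profile with $M=\max\{U_g(1),V_g(1)\}>0$. Let $D=\lceil4/\delta\rceil$, $\theta\in(0,1)$, $L\in\mathbb N$ and $n\ge2kD^{L+1}$. Suppose that, on every constant reward sequence, an algorithm queries or plays at most $N$ sets and has $\mathbb E\mathcal R^{\Pi_1}_\alpha,\mathbb E\mathcal R^{\mathcal C}_\sigma\le\zeta T$. Put $\zeta'=\zeta+2Ne^{-k\xi/2}$. Then some random variable $X\in[0,1]$ satisfies*

$$\mathbb EV_g(X)\ge\alpha\theta\,\mathbb EU_g(X)-U_g(\theta^L)-M\zeta',\qquad \mathbb EV_g(X)\ge\sigma U_g(1)-M\zeta'.$$

The proof is in Appendix A.2. In effect, the learner can choose only a size $X$. It earns $V_g(X)$, while a single permutation earns almost $U_g(X)$.

### 4.2 Permutations

**Theorem 4.2.** *Suppose that $(\alpha,\sigma)$ is achievable at degree one.*

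*(a) If $\alpha>\alpha^*$, then $\sigma(n)\le n^{-c}$ for all large $n$, where $c=c(\alpha)>0$.*

*(b) If $\sigma\in(0,1)$ is constant, then $\alpha\le\sigma/\ln\frac1{1-\sigma}$. In particular, $\sigma=1-1/e$ forces $\alpha\le1-1/e$.*

*(c) If $\sigma$ is constant and $\alpha=\alpha^*-\varepsilon$ with $\varepsilon>0$ sufficiently small, then $\sigma\le\exp(-\Omega(\varepsilon^{-1/2}))$.*

The proofs are in Appendices A.3–A.5. Part (a) uses a profile with $V_g(x)\approx x^p$ and $U_g(x)\approx(2-p)^px^p$. Part (c) lets $p$ drift slowly through $p^*$.

### 4.3 Composed Trades

Compositions of trades can sort small groups of items. This is enough to lower the threshold.

**Theorem 4.3.** *For every $\alpha>e^{-1/e}$ there is a constant $\ell$ such that any pair $(\alpha,\sigma)$ achievable at degree $\ell$ has $\sigma(n)=O(n^{-1/(3e)})$.*

The proof is in Appendix B.

## 5 Efficient Algorithms Beyond $1-1/e$

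### 5.1 Permutations

For $y\in\mathbb R^n_+$, let $Z(y)$ contain each item $i$ independently with probability $1-e^{-y_i}$. For a reward $f$, let $F(y)=\mathbb Ef(Z(y))$. The algorithm learns one distribution over items and samples from it at a random scale.

Fix $\varepsilon\in(0,1/4]$. Put $r=1/(2-p^*)$ and $\chi(p)=\min\{1,(p-p^*)^2\}$. Define a function $p(\tau)$ and a probability density $w(\tau)$ on $\mathbb R$ by

$$p(0)=0,\qquad p'=\frac{\varepsilon+\chi(p)}{12},\qquad w'=-pw.$$

Since $\varepsilon/12\le p'\le1/6$, the density has Gaussian tails. With $\omega=\max\{1,2-p\}$, define

$$G(y)=\int w\,F(re^\tau y)\,d\tau,\qquad \Psi(y)=r\int w\,\omega\,F(e^\tau y)\,d\tau.$$

**Lemma 5.1.** *For all $u,y\in\mathbb R_+^n$,*

$$G(u)\le C^*e^{\varepsilon/6}\,G(y)+\langle\nabla\Psi(y),u-y\rangle.$$

Set $\Lambda=12(\pi/\sqrt\varepsilon+4)$, $\lambda=\varepsilon ke^{-3\Lambda}$ and $\kappa=r\int w\omega e^\tau d\tau$. The algorithm samples from two densities that depend only on $\varepsilon$. We count each such draw as one step.

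> **Algorithm 1: Random-scale sampling.** In round $t$:
> 1. Obtain $y_t$ from the swap-regret algorithm on $[n]$.
> 2. Draw $\tau\sim w$ and $N\sim\mathrm{Poisson}(r\lambda e^\tau)$. Play the set formed by $\min\{N,k\}$ independent draws from $y_t$.
> 3. Draw $\tilde\tau$ with density $rw\omega e^\tau/\kappa$, and draw $Z\sim Z(\lambda e^{\tilde\tau}y_t)$.
> 4. Give the swap-regret algorithm the rewards $g_t(i)=f_t(Z\cup\{i\})-f_t(Z)$.

**Theorem 5.2.** *Let $\alpha=\alpha^*-\varepsilon$ and $\sigma=\varepsilon e^{-4\Lambda}/16$. Algorithm 1 uses $n+1$ queries per round and satisfies $\mathbb E\mathcal R^{\Pi_1}_\alpha,\mathbb E\mathcal R^{\mathcal C}_\sigma\le O(k\sqrt{nT\log n})$.*

Both proofs are in Appendix C.

### 5.2 Quadratic and Higher-Degree Transformations

For higher degrees, we build a list greedily and play a prefix of random length. The next lemma supplies the distribution of that length.

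**Lemma 5.3.** *For every rational $\alpha\in(0,e^{-1/e})$ there is $\delta>0$ with the following property. For each $k$, one can compute in time $\mathrm{poly}(k)$ a distribution $\mu$ on the integers in $[\delta k,k]$ such that $\sum_s\mu_sV_s\ge\alpha\sum_s\mu_sU_s$ for all reals satisfying*

$$0=V_0\le\dots\le V_k,\qquad U_s\le V_{j-1}+s(V_j-V_{j-1})\quad(j,s\in[k]).\tag{2}$$

For a list $I\in([n]\cup\{\bot\})^k$, let $S_j(I)$ be the set of items among its first $j$ entries. Let $z(I)$ collect all monomials of degree at most $\ell$ in each of $S_1(I),\dots,S_k(I)$. Let $\Delta=\{u\in\mathbb R_+^n:\sum_iu_i\le1\}$, with missing mass assigned to $\bot$.

> **Algorithm 2: Random-prefix greedy.** Maintain matrices $\Theta_1,\dots,\Theta_k$ with entries in $[-2^\ell,2^\ell]$. Let $u_j(I)$ be the Euclidean projection of $\Theta_jz(I)$ onto $\Delta$. A *transition* from $I$ draws entry $j$ of a new list from $u_j(I)$, independently over $j$. In round $t$:
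> 1. Starting from $(\bot,\dots,\bot)$, make a uniformly random number in $\{0,\dots,T-1\}$ of transitions to obtain $I_t$. Make one more to obtain $I_t'$.
> 2. Draw $s\sim\mu$ and play $S_s(I_t)$.
> 3. For each $j$, let $g_{t,j}\in[0,1]^n$ be the vector of marginal values of $f_t$ at $S_{j-1}(I'_t)$. Update $\Theta_j$ by online gradient ascent on
> $$\Theta\mapsto\langle g_{t,j},\Theta z(I_t)\rangle-\sqrt n\,\mathrm{dist}(\Theta z(I_t),\Delta).$$

**Theorem 5.4.** *Fix $\ell\ge1$, take $\alpha$ and $\delta$ as in Lemma 5.3, and let $\sigma=1-e^{-\delta}$. Algorithm 2 runs in time $\mathrm{poly}(n^\ell,T)$ and satisfies $\mathbb E\mathcal R^{\Pi_\ell}_\alpha,\mathbb E\mathcal R^{\mathcal C}_\sigma\le n^{O(\ell)}\sqrt T$.*

Both proofs are in Appendix D.

### 5.3 The Thresholds

Combining the four theorems with $\Pi_\ell\subseteq\Pi_{\ell+1}$ gives the main result.

**Corollary 5.5.** *In the model of Section 3.2,*

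$$\alpha^*=\alpha_1\ge\alpha_2\ge\cdots\ge e^{-1/e},\qquad\lim_{\ell\to\infty}\alpha_\ell=e^{-1/e},$$

*and $\sigma_1(\alpha^*-\varepsilon)=\exp(-\Theta(\varepsilon^{-1/2}))$ as $\varepsilon\downarrow0$.*

## 6 Conclusions

With polynomially many value queries, the factor against permutations cannot exceed $1-1/e$ while the static factor stays at $1-1/e$. If a smaller constant static factor is acceptable, the limit becomes $\alpha^*$ for permutations and approaches $e^{-1/e}$ for large fixed degrees.

**Limitations and Future Directions.** We locate $\alpha_2$ only in $[e^{-1/e},\alpha^*]$, and we do not determine the whole curve $\sigma_1$. Our algorithms play fewer than $k$ items and have very small static constants, so they do not dominate the algorithm of Anonymous (2027). The lower bounds concern value oracles. Explicitly represented classes, such as coverage functions, may have different thresholds.

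## A Lower Bounds for Permutations

We use two elementary facts. The minimum of a profile and a positive constant is a profile. If $a$ and $b$ are nonnegative additive set functions, then $g(a(S),b(S))$ is monotone submodular.

### A.1 Hiding a Subset

Let $D=\lceil4/\delta\rceil$. Take disjoint blocks of items with weights $w_i\in[0,1/K]$. Independently in each block, declare a uniformly random $1/D$ fraction *hidden*. For a fixed set $S$, let $a$ and $b$ be its hidden and ordinary weights. We claim that

$$\Pr[a>\delta b+\xi]\le e^{-K\xi/2}.\tag{3}$$

The total $x=a+b$ is deterministic, and any $j$ given items are all hidden with probability at most $D^{-j}$. Expanding the product therefore gives

$$\mathbb Ee^{Ka}\le\prod_{i\in S}\Big(1+\frac{e^{Kw_i}-1}D\Big)\le e^{2Kx/D}.$$

By Markov's inequality, $a\le2x/D+\xi/2$ except with probability $e^{-K\xi/2}$. Since $D\ge4$, this implies $a\le4b/D+\xi$, which proves (3).

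Now let $f$ be a random reward, and let $f_0$ be a fixed reward with $\Pr[f(S)\ne f_0(S)]\le\eta$ for every $S$. Call the algorithm's run on $f_0$ the *blind run*. Its at most $N$ queried or played sets are independent of $f$. With the same coins, the run on $f$ therefore has the same plays and rewards as the blind run, except with probability $N\eta$.

### A.2 Proof of Lemma 4.1

Take blocks $B_0,\dots,B_L$ with $|B_j|=kD^{j+1}$ and hidden subsets $O_j\subset B_j$ of size $kD^j$. Items in $B_j$ have weight $\theta^j/k$, and all remaining items have weight zero. Let $a(S)$, $b(S)$ and $x(S)$ be the hidden, ordinary and total weights. In every round, use

$$f(S)=\min\{1,\;g(a(S),b(S))/M\}.$$

By flatness and (3), Appendix A.1 applies with $f_0(S)=\min\{1,V_g(x(S))/M\}$ and $\eta=e^{-k\xi/2}$.

The feasible set $O_0$ has value $U_g(1)/M$. Since $|B_j|=|O_{j+1}|$, some permutation $\phi$ maps $B_j$ onto $O_{j+1}$ for every $j<L$. A feasible set $S$ has $x(S)\le1$, of which at most $\theta^L$ lies in $B_L$. As $U_g$ is concave and vanishes at zero,

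$$Mf(\phi(S))\ge U_g\big(\theta(x(S)-\theta^L)_+\big)\ge\theta U_g(x(S))-U_g(\theta^L).$$

Let $X=x(S_t)$ for a uniformly random round of the blind run. When the two runs agree, the two regrets per round are at least the time averages of

$$\frac{\alpha\,U_g(\theta(x(S_t)-\theta^L)_+)-V_g(x(S_t))}M\qquad\text{and}\qquad\frac{\sigma U_g(1)-V_g(x(S_t))}M.$$

All these quantities lie in $[-1,1]$. So both averages have expectation at most $\zeta+2N\eta=\zeta'$, and the lemma follows. ∎

### A.3 Proof of Theorem 4.2(a)

**A homogeneous profile.** Let $p=p^*$. For small $\delta>0$, put

$$B=p(1+\delta)^{p-1},\qquad A=(1+\delta)^p-\delta B,\qquad \nu=\frac p{2-p},\qquad\rho=\frac{\nu A}B.$$

As $\delta\to0$, we have $A\to1$ and $\rho\to1/(2-p)$, so we may assume $\delta<\rho$. Writing $\bar a=a/\rho$, define $h(0,0)=0$ and

$$h(a,b)=\begin{cases}(a+b)^p,&a\le\delta b,\\ A(b^p+\nu\bar ab^{p-1}),&\delta b\le a\le\rho b,\\ A(\bar a^p+\nu b\bar a^{p-1}),&a\ge\rho b.\end{cases}$$

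On $a=\delta b$, the first two pieces have equal values and equal $a$-derivatives. By homogeneity, their $b$-derivatives also agree.

For $\psi=b^p+\nu\bar ab^{p-1}$ and $\bar a\le b$, we have

$$\psi_{\bar a}=\nu b^{p-1},\qquad\psi_b=b^{p-1}\big(p-\nu(1-p)\bar a/b\big)\ge\nu b^{p-1},$$

$$\psi_{\bar a\bar a}=0,\qquad\psi_{\bar ab}<0,\qquad\psi_{bb}=p(1-p)b^{p-3}(\bar a-b)\le0.$$

The two first derivatives coincide on $\bar a=b$. The third piece is the reflection of the second in this line, so these pieces also join with equal gradients. Thus $h$ is $C^1$ on the open quadrant, with a nonnegative, coordinatewise nonincreasing gradient. It is a profile, and $h(x,0)=Cx^p$, where $C=A\rho^{-p}\to C^*$ as $\delta\to0$.

**Applying the ladder.** Since $\alpha C^*>1$, we can fix $\delta$ and $\theta$ with $\alpha\theta C>1$. Given $n$, let $L$ be the largest integer with $2\cdot4^LD^{L+1}\le n$, so that $L=\Theta(\log n)$. Put $k=4^L$ and $b_0=2^{-L}$.

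The profile $g(a,b)=h(a,b+b_0)-b_0^p$ is $(\delta,\delta b_0)$-flat. Monotonicity and diminishing returns give

$$V_g(x)\le x^p,\qquad Cx^p-b_0^p\le U_g(x)\le Cx^p.$$

Here $k\xi=\delta2^L=n^{\Omega(1)}$, so $\zeta'\le2/n$ for large $n$. The first inequality of Lemma 4.1 yields

$$(\alpha\theta C-1)\,\mathbb EV_g(X)\le b_0^p+C\theta^{pL}+2C/n=n^{-\Omega(1)}.$$

The second then gives $\sigma\le n^{-\Omega(1)}$. ∎

### A.4 General Profiles and Proof of Theorem 4.2(b)

**Lemma A.1.** *Let $m:[0,\infty)\to(0,\infty)$ be continuous, piecewise $C^1$, decreasing, and eventually equal to a decaying exponential. Define*

$$V(x)=\int_0^\infty\min\{z,x\}\,m(z)\,dz,\qquad U(x)=\int_0^\infty z\min\{m(z),-xm'(z)\}\,dz.$$

*(i) For every $\iota>0$, there is a flat profile $g\le V(\infty)$ such that $V_g\le V$ everywhere, and $V_g=V$ and $U_g\ge U-\iota$ on $[0,1]$.*

*(ii) If a constant pair $(\alpha,\sigma)$ is achievable at degree one, then some random $X\in[0,1]$ has $\mathbb EV(X)\ge\max\{\alpha\,\mathbb EU(X),\ \sigma U(1)\}$.*

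*Proof.* Define

$$h(a,b)=\int_0^\infty\big[zm(z)-(z-b)_+\,(m(z)+am'(z))_+\big]\,dz.$$

The subtracted term is a product of nonnegative, nonincreasing, convex functions of separate variables. Hence each integrand is a profile, and so is $h$. We have $h(0,b)=V(b)$ and $h(a,0)=U(a)$. The right derivative in $a$ at $(0,b)$ is

$$-\int(z-b)_+m'(z)\,dz=\int_b^\infty m(z)\,dz=V'(b).$$

For $\xi\in(0,1]$, let $\tilde h(a,b)$ equal $V(a+b)$ for $a\le\xi$ and $h(a-\xi,b+\xi)$ for $a\ge\xi$. The pieces agree on $a=\xi$, so submodularity and concavity in $b$ are preserved. Their $a$-derivatives also agree there, so concavity in $a$ is preserved.

Set $g=\min\{\tilde h,V(1/\xi)\}$. If $a\le\xi^2b/2+\xi/2$, then $a\le\xi$ or $b\ge1/\xi$. In both cases $g(a,b)=g(0,a+b)$, so $g$ is $(\xi^2/2,\xi/2)$-flat. Moreover, $U_g(x)\ge\min\{U((x-\xi)_+),V(1/\xi)\}$. Since $U$ is continuous and $U\le V(\infty)$, taking $\xi$ small proves (i).

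For (ii), apply Lemma 4.1 to $g$ with $n=2kD^{L+1}$. Let $k\to\infty$, then $L\to\infty$, then $\theta\to1$ and $\iota\to0$. At each stage, pass to a weakly convergent subsequence of the laws of $X$ on $[0,1]$. ∎

**Proof of Theorem 4.2(b).** Take $m(z)=e^{-z}$, so that $V(x)=1-e^{-x}$ and $U(x)=\min\{x,1\}$. Let $v=\mathbb EV(X)\ge\sigma$. Jensen's inequality gives $\mathbb EX\ge\ln\frac1{1-v}$. Hence $\alpha\le v/\ln\frac1{1-v}$, and this expression decreases in $v$. ∎

### A.5 Proof of Theorem 4.2(c)

Let $\eta=12\varepsilon$ and $z_0=e^{-c/\sqrt\eta}$, where $c>0$ is a small absolute constant. On $[z_0,2]$, define

$$v(z)=\exp\big(p^*\ln z-\tfrac\eta2\ln^2z\big),\qquad p=p(z)=\frac{zv'(z)}{v(z)}=p^*-\eta\ln z.$$

For small $\eta$, we have $|p-p^*|\le c\sqrt\eta$. Since $p^*$ is a smooth interior maximum, we can fix $c$ so that $(2-p)^p\ge C^*-\eta/4$ throughout.

Let $\mu=-v''=(p(1-p)+\eta)v/z^2$. Differentiating once more gives $-\mu/\mu'=z\rho(z)$, where

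$$\frac1{\rho}=2-p+\frac{\eta(1-2p)}{p(1-p)+\eta}.$$

For small $\eta$, we have $\eta\le p^2$, $\rho\in[1/2,1]$ and $z\rho'=O(\eta)$. In particular, $z\rho(z)$ is increasing.

Continue $\mu$ beyond $2$ as $\mu(2)e^{-(z-2)/A}$, where $A=v'(2)/\mu(2)\ge2$. Then $-\mu/\mu'$ is nondecreasing on $[z_0,\infty)$, and $\int_z^\infty\mu=v'(z)$ on $[z_0,2]$. Apply Lemma A.1 with $m(z)=\mu(z+z_0)$. On $[0,1]$, this gives $V(x)=v(x+z_0)-v(z_0)$.

Every $x\in[z_0,1]$ equals $z\rho(z)$ for some $z\in[z_0,2]$. Splitting the integral for $U$ at this point,

$$\begin{aligned}U(x)&=\int_{z_0}^z(s-z_0)\mu(s)\,ds-x\int_z^\infty(s-z_0)\mu'(s)\,ds\\&=v(z)\big[1-p+\rho p(2-p)+\rho\eta\big]-v(z_0)+z_0\big(v'(z)-x\mu(z)\big).\end{aligned}$$

The last term is nonnegative because $\rho\le1$ and $\eta\le p^2$. Weighted AM–GM gives $1-p+p\rho(2-p)\ge\rho^p(2-p)^p$. Concavity of $\ln v$ in $\ln z$ gives $v(x)\le\rho^pv(z)$. Therefore

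$$U(x)+v(z_0)\ge v(x)\big[(2-p)^p+\eta/2\big]\ge(C^*+3\varepsilon)\,v(x).$$

In particular, $U(1)\ge1$ for small $\varepsilon$.

Since $v$ is concave and $z_0v'(z_0)\le v(z_0)$, we have $V(x)\le v(x)$ for $x\in[z_0,1]$ and $V(x)\le v(z_0)$ for $x\le z_0$. Hence

$$U\ge(C^*+3\varepsilon)V-2v(z_0)\qquad\text{on }[0,1].$$

Finally, $3\alpha^*-C^*>1.2$, so $(\alpha^*-\varepsilon)(C^*+3\varepsilon)\ge1+\varepsilon$ for small $\varepsilon$. Lemma A.1(ii) now gives

$$\sigma\le\mathbb EV(X)\le\frac{2v(z_0)}\varepsilon\le\frac2\varepsilon\exp\Big(-\frac{cp^*}{\sqrt{12\varepsilon}}\Big).\qquad∎$$

## B Proof of Theorem 4.3

In this appendix, $p=1-1/e$ and $c(t)=pt^{p-1}$. Fix $\theta<1$ with $\alpha\theta^3e^{1/e}>1$. Lemma A.1(i), with $m(z)=e^{-z}$, gives a $(\delta,\xi)$-flat profile $g\le1$ with $V_g(x)\le1-e^{-x}$ and $U_g(1)\ge\theta$. By concavity, $U_g(x)\ge\theta x$ on $[0,1]$. Let $D=\lceil4/\delta\rceil$.

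**Construction.** Let $K=\lfloor(n/D)^{1/3}\rfloor$ and $J=k=K^2$. Take blocks $i=1,\dots,J-1$, each with $DK$ items of weight $1/K$, of which $K$ are hidden. Other items have no value. Let $a_i,b_i,x_i$ be the hidden, ordinary and total weights of $S$ in block $i$. With $c_i=\int_i^{i+1}c(t)\,dt$, define

$$f(S)=\sum_ic_i\,g(a_i,b_i),\qquad f_0(S)=\sum_ic_iV_g(x_i).$$

The reward in every round is $f/J^p\le1$. The hidden items of the first $K$ blocks form a feasible set with $f\ge\theta(K^p-1)$.

We first show that any nonnegative $x_i$ with sum at most $X$ satisfy

$$\sum_ic_i(1-e^{-x_i})\le e^{-1/e}X^p.\tag{4}$$

Assume $X>0$ and put $s=eX$. Maximizing over $x\ge0$ gives

$$c(t)(1-e^{-x})-c(s)x\le\mathbf 1_{t<s}\Big(c(t)-c(s)-c(s)\ln\frac{c(t)}{c(s)}\Big).$$

The right side integrates over $t>0$ to $(1-p)^2s^p$. Adding $c(s)X=p(1-p)s^p$ gives $(1-p)s^p=e^{-1/e}X^p$, which proves (4).

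**A random transformation of bounded degree.** Fix an integer $B\ge3$ with $1-2/B\ge\theta$. Let $Q$ be a large integer, to be chosen depending only on $\theta$. Put $R=Q^B$ and $\ell=(R-1)D$.

Draw $o$ uniformly from $\{0,\dots,B-1\}$. A *band* consists of the blocks with index in $[A,AR)$, where $A=Q^{o+jB}$ for an integer $j\ge0$ and $AR\le J$. Its *interior* is $[QA,AR/Q)$. Every block with $R\le i\le J/R$ is interior to a band with probability $1-2/B$.

In each band, do the following.

1. Partition its items uniformly at random into $\Gamma=AK$ groups of size $\ell$.
2. Separately, list its items with the hidden ones first, in increasing order of block.
3. Assign to group $q$ the list positions $q,q+\Gamma,\dots,q+(\ell-1)\Gamma$.

If $S$ has $j$ items in group $q$, then $\phi(S)$ contains the items at the first $j$ positions assigned to $q$. Outside the bands, $\phi$ is the identity.

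This map is monotone and preserves size. Each output depends on at most $\ell$ inputs, so $\phi\in\Pi_\ell$. It amounts to sorting each group by conditional trades and then applying a permutation.

**Value in one band.** Fix the hidden sets, the offset $o$, and a feasible set $S$ with weight $X$ in the band. The function $\bar c=(c-c(AR))_+$ is convex and nonincreasing.

The value $f(\phi(S))$ is at least the sum of $\theta c_i/K$ over the hidden items of $\phi(S)$, where $i$ is the item's block. A hidden item at position $\nu$ has $i+1\le2A+\nu/K$. For a position beyond the hidden items, $\bar c(2A+\nu/K)=0$. So every occupied position $\nu$ contributes at least $(\theta/K)\,\bar c(2A+\nu/K)$.

Order the items of $S$ in the band. If the $h$-th item has $j$ predecessors in its group, match it to that group's $(j+1)$-st position, which is at most $(j+1)\Gamma$. Since $\mathbb Ej\le(h-1)/\Gamma$, Jensen's inequality bounds its expected contribution below by $(\theta/K)\,\bar c(3A+(h-1)/K)$. The band therefore contributes at least $\theta Y$ in expectation, where

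$$Y=\int_0^X\bar c(3A+t)\,dt.$$

Let $W$ be the contribution of the interior blocks to $f_0(S)$. By (4) and $V_g(x)\le\min\{x,1\}$,

$$W\le\min\big\{c(QA)X,\;e^{-1/e}X^p,\;(AR/Q)^p\big\}.$$

We claim that $Y\ge\theta e^{1/e}W$ once $Q$ is large. Both $Y$ and the bound on $W$ are homogeneous of degree $p$ in $(A,X)$, so take $A=1$. Let $X'=\min\{X,2R/Q\}$. Since $2^p>e^{1/e}$, we have $W\le e^{-1/e}X'^p$.

For $t\le X'$, we have $c(R)\le(5/Q)^{1-p}c(3+t)$. Hence, uniformly in $X$ as $Q\to\infty$,

$$Y\ge(1-o(1))\big((3+X')^p-3^p\big).$$

If $X'\ge\sqrt Q$, the right side is $(1-o(1))X'^p$. Otherwise $X=X'$, and $Y\ge(1-o(1))Xc(3+\sqrt Q)\ge2Xc(Q)\ge2W$. This proves the claim.

**Conclusion.** Blocks $i<R$ contribute $O(1)$ to $f_0(S)$. A feasible set has total weight at most $K$, so blocks $i>J/R$ contribute at most $Kc(J/R)=O(K^{2p-1})$. Summing over bands and averaging over $o$, every feasible $S$ satisfies

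$$\mathbb E_\phi f(\phi(S))\ge\theta^3e^{1/e}f_0(S)-O(K^{2p-1}).$$

The best transformation in hindsight earns at least this average.

By (3), $\Pr[f(S)\ne f_0(S)]\le Je^{-K\xi/2}$, so the real and blind runs agree except with probability $e^{-\Omega(K)}$. Let $v$ be the expected average of $f_0(S_t)$ in the blind run. Since $J^p\le n$, the two regret bounds of $T/n$ give

$$v\ge\alpha\theta^3e^{1/e}v-O(K^{2p-1}),\qquad v\ge\sigma\theta(K^p-1)-O(1).$$

Thus $v=O(K^{2p-1})$ and $\sigma=O(K^{p-1})=O(n^{-1/(3e)})$. ∎

## C Analysis of Algorithm 1

### C.1 Proof of Lemma 5.1

We have $\partial_iF(y)=\mathbb E[f(Z(y)\cup\{i\})-f(Z(y))]$. This lies in $[0,1]$ and is nonincreasing in $y$. Hence, for $z,v\ge0$,

$$\langle\nabla F(z+v),v\rangle\le F(z+v)-F(z)\le\langle\nabla F(z),v\rangle.$$

Define

$$V(\tau)=F(e^\tau y),\qquad H(\tau)=F(e^\tau(y+ru)),\qquad D(\tau)=e^\tau\langle\nabla F(e^\tau y),u\rangle.$$

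Then $V\le H\le V+rD$, and

$$F(re^\tau u)\le H-e^\tau\langle\nabla F(e^\tau(y+ru)),y\rangle\le H-H'+rD.$$

All boundary terms below vanish because $w$ has Gaussian tails. Since $\int wH'=\int wpH$,

$$G(u)\le\int w\big[(1-p)H+rD\big]\le\int w\big[(1-p)V+r\omega D\big].$$

The last step uses $H\le V+rD$ where $p\le1$, and $H\ge V$ where $p>1$. Next,

$$\langle\nabla\Psi(y),u\rangle=r\int w\omega D,\qquad\langle\nabla\Psi(y),y\rangle=r\int w\omega V'=r\int w\,(p\omega+p'\mathbf 1_{p<1})\,V.$$

With $q=1-p+rp\omega$, it follows that

$$G(u)-\langle\nabla\Psi(y),u-y\rangle\le\int w\,(q+rp'\mathbf 1_{p<1})\,V.\tag{5}$$

Put $d=-\ln r\in(0,1)$ and $x=p-p^*$. Then $C^*r^p=e^{-dx}$, and (1) says that $d=rp^*$. We bound $q$ in two cases.

- If $p\le1$, expanding the quadratic gives $q=1-dx-rx^2\le C^*r^pe^{-rx^2}$.
- If $p\ge1$, Bernoulli's inequality gives $q=1-p+rp\le r^p\le C^*r^pe^{-1/5}$, since $\ln C^*>1/5$.

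In both cases, $q\le C^*r^pe^{-\chi/5}\le C^*r^p(1-\chi/6)$. Since $r\le C^*r^p$ for $p<1$,

$$q+rp'\mathbf 1_{p<1}\le C^*r^pe^{-\chi/6+p'}.$$

Almost everywhere, $(\ln p')'=\chi'(p)/12\le1/6$. So $p'(\tau+s)\le2p'(\tau)$ for $0\le s\le1$, and

$$w(\tau+d)=w(\tau)\exp\Big(-\int_\tau^{\tau+d}p\Big)\ge w(\tau)\,r^{p(\tau)}e^{-p'(\tau)}.$$

Since $2p'-\chi/6=\varepsilon/6$ and $V\ge0$, the right side of (5) is at most

$$C^*e^{\varepsilon/6}\int w(\tau+d)V(\tau)\,d\tau=C^*e^{\varepsilon/6}G(y).\qquad∎$$

### C.2 Proof of Theorem 5.2

**Moments of the scale.** The interval of $\tau$ on which $p\in[-1,3]$ contains $0$ and has length $\int_{-1}^312\,dp/(\varepsilon+\chi)\le\Lambda$. The density $w$ is maximal at $0$. Also $w(\tau)\ge w(0)e^{-\tau^2/12}$, so $w(0)\le1/6$. Therefore

$$w(\tau)\le\tfrac16\min\{1,\;e^{-3(\tau-\Lambda)},\;e^{\tau+\Lambda}\}.$$

This gives $\Pr[\tau\ge-\Lambda]\ge1/2$, $\mathbb Ee^\tau\ge e^{-\Lambda}/2$ and $\mathbb Ee^{2\tau}\le e^{2\Lambda}/4$.

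Since $p$ has the sign of $\tau$ and $|p|\le|\tau|/6$, we have $\omega e^\tau\le2+2e^\tau$. Hence $\kappa\le2+e^\Lambda\le e^{3\Lambda}$ and $\lambda\kappa\le k$.

**Truncation.** The set formed by all $N$ draws has law $Z(r\lambda e^\tau y_t)$. Its expected value is therefore

$$G_t(\lambda y_t)=\sum_{j\ge1}m_j\Pr[N\ge j],$$

where $m_j$ is the expected marginal gain of the $j$-th draw. By submodularity, the $m_j$ are nonincreasing. So the fraction lost by keeping only $k$ draws is at most

$$\frac{\mathbb E(N-k)_+}{\mathbb EN}\le\frac{\mathbb E[N(N-1)]}{k\,\mathbb EN}=\frac{r\lambda\,\mathbb Ee^{2\tau}}{k\,\mathbb Ee^\tau}\le\frac\varepsilon2.$$

**Regret.** We have $\nabla\Psi_t(\lambda y_t)=\kappa\,\mathbb E_tg_t$ and $\alpha C^*e^{\varepsilon/6}\le(1-\varepsilon)e^{\varepsilon/6}\le1-\varepsilon/2$. For every distribution $u$ on $[n]$, Lemma 5.1 now gives

$$\alpha G_t(\lambda u)-\mathbb E_tf_t(S_t)\le\alpha\lambda\kappa\,\mathbb E_t\langle g_t,u-y_t\rangle.\tag{6}$$

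For a permutation $\phi$, monotonicity gives $\mathbb E_tf_t(\phi(S_t))\le G_t(\lambda\phi y_t)$. By (6), the terms

$$\alpha f_t(\phi(S_t))-f_t(S_t)-\alpha\lambda\kappa\langle g_t,\phi y_t-y_t\rangle$$

have nonpositive conditional mean. They are bounded by $k+1$ in absolute value. Azuma–Hoeffding over the $n!$ permutations, together with the swap-regret bound, proves the first guarantee.

For static regret, it suffices to consider sets $O$ of size $k$. Take $u=\mathbf 1_O/k$. By submodularity, keeping each element of $O$ with probability $s$ retains at least $sf_t(O)$ in expectation. Hence

$$G_t(\lambda u)\ge\tfrac12\big(1-e^{-r\varepsilon e^{-4\Lambda}}\big)f_t(O)\ge\tfrac18\varepsilon e^{-4\Lambda}f_t(O).$$

Since $\alpha\ge1/2$, this gives $\alpha G_t(\lambda u)\ge\sigma f_t(O)$. The swap-regret bound for constant maps controls $\sum_t\langle g_t,u-y_t\rangle$. The same concentration argument, over at most $2^n$ sets, finishes the proof. ∎

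## D Analysis of Algorithm 2

We use the usual greedy recursion. If $0=V_0\le\dots\le V_k$ and $W\le V_{j-1}+s(V_j-V_{j-1})$ for all $j$, then $W-V_j\le(1-1/s)(W-V_{j-1})$. Consequently,

$$V_j\ge(1-e^{-j/s})W.\tag{7}$$

### D.1 Proof of Lemma 5.3

We show that every solution of (2) has an integer $s\in[\delta k,k]$ with $V_s\ge\alpha U_s$. This means that the convex cone of vectors $(\alpha U_s-V_s)_{s\in[\delta k,k]}$ misses the open positive orthant. A separating hyperplane then gives $\mu$. By Farkas' lemma, $\mu$ and its certifying multipliers solve a linear program of size $\mathrm{poly}(k)$.

If $\delta k\le1$, take $s=1$, since (2) gives $U_1\le V_1$. Otherwise, suppose that $V_s<\alpha U_s$ for all integers $s\in[\delta k,k]$. Then $V_1\ge U_k/k>0$.

Let $a=\lceil\sqrt\delta k\rceil$, so that $\delta^{-1/2}\le a\le2\sqrt\delta k$. For small $\delta$, we have $4\le a\le k/3$. Interpolate $V$ linearly. For nonintegral $x\in[a,k/3]$, apply (2) with $j=\lceil x\rceil$ and $s=\lceil ex\rceil\le k$ to obtain

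$$V(ex)\le V_s<\alpha(1+\sqrt\delta)\big(V(x)+exV'(x)\big).$$

Fix $\eta>0$ such that $\alpha(1+\sqrt\delta)e^{1/e}\le e^{-\eta}$ for all small $\delta$. Let $h(\tau)=\ln V(e^\tau)$. Since $1+ez\le e^{z+1/e}$ for all $z$, we get

$$h(\tau+1)-h(\tau)\le h'(\tau)-\eta$$

almost everywhere between $\tau_0=\ln a$ and $\tau_1=\ln(k/3)$.

As $h$ is nondecreasing, the integral of the left side is at least $h(\tau_1)-h(\tau_0+1)$. Thus

$$\eta\ln\frac1{6\sqrt\delta}\le\eta(\tau_1-\tau_0)\le h(\tau_0+1)-h(\tau_0)\le\ln\frac{V_{3a}}{V_a}.$$

By (7), $V_a\ge(1-e^{-1/3})U_{3a}\ge(1-e^{-1/3})V_{3a}$. So the right side is below $2$, which is a contradiction for small $\delta$. ∎

### D.2 Proof of Theorem 5.4

By Möbius inversion, a Boolean function of degree at most $\ell$ has integer coefficients of magnitude at most $2^\ell$. Hence $\log|\Pi_\ell|\le n^{O(\ell)}$. For the same reason, each map

$$I\mapsto\mathbf 1_{\phi(S_s(I))}/s\quad(\phi\in\Pi_\ell,\ s\in[k]),\qquad I\mapsto\mathbf 1_O/k\quad(|O|\le k)$$

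has the form $\Theta z(I)$ for an admissible matrix $\Theta$. These maps take values in $\Delta$, so their distance penalty is zero.

The surrogate reward in Algorithm 2 is concave and $n^{O(\ell)}$-Lipschitz. Since $\|g_{t,j}\|_2\le\sqrt n$, its value at the current matrix is at most $\langle g_{t,j},u_j(I_t)\rangle$. Submodularity and the gradient-ascent bound therefore give, on every sample path,

$$\sum_t\left[\frac{f_t(\phi(S_s(I_t)))-f_t(S_{j-1}(I'_t))}s-\langle g_{t,j},u_j(I_t)\rangle\right]\le n^{O(\ell)}\sqrt T.\tag{8}$$

The same holds with a fixed feasible set $O$ in place of $\phi(S_s(I_t))$ and with $s=k$.

Define

$$V_j=\sum_t\mathbb E_tf_t(S_j(I'_t)),\qquad U^\phi_s=\sum_t\mathbb E_tf_t(\phi(S_s(I_t))).$$

Given $I_t$, entry $j$ of $I'_t$ is independent of the earlier entries. Hence $\sum_t\mathbb E_t\langle g_{t,j},u_j(I_t)\rangle=V_j-V_{j-1}$.

Apply Azuma–Hoeffding to the centered terms of (8), and to $f_t(O)$ in the same way, over all $\phi,O,j,s$. This gives a random $E\ge0$ with $\mathbb EE\le n^{O(\ell)}\sqrt T$ such that, simultaneously,

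$$U_s^\phi-E\le V_{j-1}+s(V_j-V_{j-1}),\qquad\sum_tf_t(O)-E\le V_{j-1}+k(V_j-V_{j-1}).$$

Lemma 5.3 and (7) now yield, for every $\phi$ and $O$,

$$\sum_s\mu_sV_s\ge\alpha\sum_s\mu_sU^\phi_s-E,\qquad\sum_s\mu_sV_s\ge\sigma\sum_tf_t(O)-E.$$

The conditional laws of $I_t$ and $I'_t$ are averages of $T$ iterates and share $T-1$ of them. Their total variation distance is therefore at most $1/T$, so

$$\sum_t\mathbb E_tf_t(S_t)\ge\sum_s\mu_sV_s-1.$$

Also, $\sum_t\mathbb E_tf_t(\phi(S_t))=\sum_s\mu_sU^\phi_s$. A final application of Azuma–Hoeffding replaces these conditional expectations by realized rewards, at an expected cost of $n^{O(\ell)}\sqrt T$.

Each round uses at most $T$ transitions and $k(n+1)$ queries, which gives the stated running time. ∎
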